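# Inferring Randomly Colored Graphs from Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference of an undirected, edge-colored graph on $n$ vertices from the colors seen along one random walk. The graph is chosen by an adversary, and its edges are then colored independently and uniformly with $q\le n$ colors. All guarantees hold with high probability.

For every connected graph of bounded degree, a sufficiently large constant $q$ allows the law of the output to be identified exactly in polynomial time. A graph with the same law, agreeing with the true one outside a small fraction of the vertices, can be found in time $n^{O(\log\log n)}$, and in polynomial time if $q\ge\log n$. For every connected $k$-regular graph with $k\ge\operatorname{polylog}n$, we recover the colored graph itself in polynomial time once $q\ge\sqrt k\operatorname{polylog}n$, although at the bottom of this range every string is consistent with the graph. With unrestricted computation and $k,q\ge\operatorname{polylog}n$, a walk of length $n^{O(1+\log k/\log q)}$ suffices for every such graph. On strong expanders this length is optimal up to the constant in the exponent.

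## 1 Introduction

Let $G=(V,E,c)$ be a connected simple graph with $n$ vertices, degrees at most $k$, and an edge coloring $c:E\to\Sigma$, where $|\Sigma|=q$. A *random walk* starts anywhere, repeatedly crosses a uniformly chosen incident edge, and outputs the colors it crosses. Can the structure of this Markov chain be recovered efficiently from its output?

Rudich [16] studied such questions in the limit. Aslam and Rivest [3] asked for polynomial time, and achieved it for $k=2$ by finding the smallest graph consistent with the output. For $k\ge3$, Raghavan [15] proved that problem NP-complete, and Maruyama and Miyano [12] did the same for trees.

In this paper we show that efficient inference is possible far beyond degree 2 when the coloring and the walk are random. The graph itself is not random, and our algorithms need no assumption on its girth, expansion or spectrum.

* **Bounded degree (Theorem 1).** For fixed $k$ and a large enough constant number of colors, the output law of any graph can be identified exactly in polynomial time. In time $n^{O(1+\log\log n/\log q)}$ we also find a graph with that law. It has degree at most $k$, is no larger than $G$, and agrees with $G$ outside small pieces.
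* **Large degree (Theorem 2).** Any $k$-regular graph with $k\ge(\ln n)^{50}$ can be recovered exactly, with its coloring, in polynomial time if $q\ge\sqrt k(\ln n)^{22}$. If $k\ge n^{\Omega(1)}$, minimum degree $k\,n^{-o(1)}$ may replace regularity, with $q=k^{1/2+o(1)}$.
* **Length of the walk (Theorems 3 and 4).** For regular graphs with $k$ and $q$ at least polylogarithmic, $n^{O(1+\log k/\log q)}$ steps determine the colored graph if computation is free. On strong expanders, $n^{\Omega(1+\log k/\log q)}$ steps are necessary.

The second result reaches a range in which consistency says nothing. If $G$ is $k$-regular and $q\le k/(3\ln n)$, then with high probability every vertex sees every color, so every string is the output of a walk from every vertex.

The closest algorithmic work concerns hidden Markov models with fewer symbols than states. There the symbols are emitted by states rather than edges. Sharan, Kakade, Liang and Valiant [18] learn such models with random emissions, assuming a well-conditioned transition matrix, few short cycles, and degree at most a small power of $q$, such as $q^{1/16}$. Bhaskara et al. [5] give guarantees for randomly perturbed models with polynomially large observation dimension. Freund et al. [7] combined a worst-case graph with random labels to learn automata, but their learner sees the inputs that determine each move.

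Benjamini et al. [4] asked how many random vertex colors determine an unknown graph from a walk. Nguyen [13] recently showed that, over all connected graphs and with an infinite walk, the threshold is $n^{4/3}$. In scenery reconstruction [10] the graph is known and the coloring is sought. From that subject we take the idea that a random word can be read only near the place where it is written.

Section 2 explains the methods, and Section 3 fixes notation. Sections 4 and 5 treat bounded and large degree, respectively. Section 6 proves the three lemmas about random colorings on which the algorithms rest. We have not optimized any constants.

## 2 Intuition

Suppose first that $k$ is much smaller than $q$. A word of logarithmic length then tends to identify the end of the walk that produced it. With a constant number of colors this fails in many places, and the difficulty is to keep those places from joining up. We do so by reading the colors along a tour of a spanning tree of a supposedly bad region. If many vertices of the tour cannot be identified, then too many edges must share colors. The bad regions are therefore small, and can be solved one at a time.

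When $k$ is much larger than $q$, words no longer locate the walker. However, the graph is undirected, so the frequency of $xy^R$ is an inner product of two vectors attached to $x$ and $y$. Frequencies thus reveal the matrices of the colors up to one unknown rotation. It remains to find the coordinate axes.

For this, group the colors into triples, and weight the members of each triple by the cube roots of unity. Each triple gives a matrix $B_a$. Now move three walkers together by applying $\sum_aB_a\otimes B_a\otimes B_a$. If the walkers cross the same edge, their weights multiply to 1, and there are $k$ such moves from a vertex. The other moves number about $k^3/q^2$ and have random phases, so they contribute about $k^{3/2}/q$. When $q\gg\sqrt k$, the walkers that stay together dominate. Iterating produces a nearly diagonal tensor, whose axes are the vertices.

Recovering a hidden basis from higher moments goes back at least to Frieze, Jerrum and Kannan [8]. We use disjoint palettes in successive iterations, a device related to color-coding [1].

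## 3 Preliminaries

Throughout, the edge colors are independent and uniform, $2\le q\le n$, and $n$ is sufficiently large. Algorithms know the numerical parameters. *With high probability* means with probability $1-o(1)$ over the coloring, the walk and the algorithm, uniformly in the graph and the starting vertex. The letter $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $e_v$ is the coordinate vector of $v$.

Let $d_v$ be the degree of $v$, let $D=\operatorname{diag}(d_v)$, and let $\pi_v=d_v/2|E|$. Let $A_a$ be the adjacency matrix of color $a$. For a word $w=a_1\cdots a_t$, put
$$M_a=D^{-1/2}A_aD^{-1/2},\qquad \xi=(\sqrt{\pi_v})_{v},\qquad \xi_w=M_{a_t}\cdots M_{a_1}\xi .$$
Then $\sqrt{\pi_v}\,\xi_w(v)$ is the probability that a walk started from $\pi$ reads $w$ and ends at $v$. Write $p(w)$ for the probability that it reads $w$, and $w^R$ for the reverse of $w$. Since the $M_a$ are symmetric,
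$$\langle\xi_x,\xi_y\rangle=p(xy^R),\qquad \langle M_a\xi_x,\xi_y\rangle=p(xay^R).\tag{1}$$

**Definition 1** *Two connected colored graphs are* equivalent *if they have the same function $p$.*

In particular, equivalent graphs are consistent with exactly the same strings.

**Lemma 1** *Let $\varphi:\Sigma^L\to[-1,1]$ with $L\le n$, and let $e^{-n}\le\gamma\le1$. A walk of length $n^{O(1)}/\gamma^2$ suffices to estimate $\sum_wp(w)\varphi(w)$ within $\gamma$, with failure probability $O(e^{-n})$.*

**Proof:** The lazy walk on a connected graph has spectral gap at least $1/(2n^3)$ [6]. Skipping a $\operatorname{Binomial}(n^5,1/2)$ number of steps therefore leaves the position within $e^{-\Omega(n^2)}$ of $\pi$, whatever the past. Average $\varphi$ over $\lceil2n/\gamma^2\rceil$ windows, each preceded by such a skip, and apply Hoeffding's inequality. ∎

We use two standard concentration results.

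**Fact 1** (Matrix Bernstein and Gaussian series [19]) *Let $S_j$ be independent, mean-zero complex matrices with dimensions at most $n^3$. Suppose $\|S_j\|\le R$, and that $\sum\mathbb ES_jS_j^*$ and $\sum\mathbb ES_j^*S_j$ have norm at most $\sigma^2$. Then $\|\sum S_j\|\le C(\sigma\sqrt{\ln n}+R\ln n)$ with probability at least $1-n^{-20}$. For fixed real symmetric $S_j$ and independent standard Gaussians $g_j$, we have $\|\sum g_jS_j\|\le C\|\sum S_j^2\|^{1/2}\sqrt{\ln n}$ with the same probability.*

**Fact 2** (Hypercontractivity [14, Chapter 10]) *Let $f$ be a sum of terms, each depending on at most three of a family of independent uniform three-valued variables. Then $|f-\mathbb Ef|\le C(\ln n)^{3/2}\sqrt{\operatorname{Var}f}$ with probability at least $1-n^{-20}$.*

## 4 Inference of Bounded-Degree Graphs

Fix $k\ge2$ and $0<\varepsilon<1$. In this section, implied constants may depend on both. Put
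$$\alpha=\varepsilon/3,\qquad q_0=(9k^6)^{96/\alpha},\qquad m=\left\lceil\frac{400\ln n}{\alpha\ln q}\right\rceil,$$
and assume $q\ge q_0$.

There are polynomially many words of length at most $6m+2$. For each of them, $p(w)$ is rational with denominator at most $nk(k!)^{|w|}=n^{O(1)}$. By Lemma 1 and continued fractions, we may assume that all these probabilities are known exactly.

### 4.1 Anchors

A nonempty word *names* $v$ if some walk reads it and every walk that reads it ends at $v$. A vertex is *proper* if its edges have distinct colors. An *anchor* is a proper vertex with a name of length at most $2m$. Let $H$ be the set of anchors. The components of $G-H$ are called *islands*.

**Lemma 2** *With high probability, every connected set of $m+1$ vertices contains fewer than $\alpha m$ non-anchors.*

The proof is in Section 6.1. It follows that each island has at most $m$ vertices. Moreover, a tour around a spanning tree of $G$ splits into at most $3n/m$ segments of at most $m$ steps, and each segment lies in a connected set of $m+1$ vertices. Hence the islands contain at most $\varepsilon n$ vertices in total.

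Names can be recognized from the output. Nguyen [13] uses a related test for vertex colors that occur only once.

**Lemma 3** *For a nonempty word $w$ with $p(w)>0$,*
$$\frac{p(ww^R)}{\sum_ap(wa)^2}\le2|E|,$$
*with equality if and only if $w$ names a proper vertex.*

**Proof:** Let $d_v\mu_v$ be the stationary probability of reading $w$ and ending at $v$. Let $d_{v,a}$ count the edges of color $a$ at $v$. Then
$$\sum_ap(wa)^2=\sum_a\Big(\sum_v\mu_vd_{v,a}\Big)^2\ge\sum_v d_v\mu_v^2=\frac{p(ww^R)}{2|E|}.$$
Equality holds exactly when $\sum_{v:\mu_v>0}d_{v,a}\le1$ for every $a$. Every vertex with $\mu_v>0$ has an edge bearing the last color of $w$. Thus equality means that there is just one such vertex and that it is proper. ∎

### 4.2 Inference of the Islands

With a constant number of colors, some small pieces of a large graph will be monochromatic, and different rooted trees can have the same distribution of return times [4]. We therefore ask only for equivalence on the islands. The linear algebra below is that of weighted automata [17].

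**Theorem 1** *Fix $k$ and $\varepsilon$, and let $q\ge q_0$. For every connected graph $G$ of degree at most $k$, randomly colored, the following can be computed with high probability from a random walk of polynomial length.*

*(a) In polynomial time: rational vectors $s,t$ and matrices $N_a$, of dimension at most $n$, such that $p(a_1\cdots a_j)=t^TN_{a_j}\cdots N_{a_1}s$ for every word.*

*(b) In time $n^{O(1+\log\log n/\log q)}$: an equivalent graph with degree at most $k$ and at most $n$ vertices. It differs from $G$ only by replacing islands, which have $O(\log n/\log q)$ vertices each and at most $\varepsilon n$ vertices in total.*

**Proof of (a):** Let $K_j$ be the span of the $\xi_w$ with $|w|\le j$. For an anchor $u$ we have $e_u\in K_{2m}$. Since $u$ is proper, $e_v\in K_{2m+1}$ for each neighbor $v$ of $u$.

For an island $X$, let $U_0$ be spanned by the $e_v$ with $v\in X$ adjacent to an anchor, and put
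$$U_{j+1}=U_j+\sum_a(M_aU_j)|_X .$$
Restriction to $X$ removes only anchor coordinates, so $U_j\subseteq K_{2m+1+j}$. This sequence of spaces is constant from $j=m-1$ on.

The limiting spaces of all the islands, together with the anchor coordinates, span a subspace of $K_{3m}$ invariant under every $M_a$. This subspace contains $\xi$, because the projection onto $\xi$ is a polynomial in $\sum_aM_a$. Hence $K_{3m}$ contains every $\xi_w$. Using (1), select a basis among the $\xi_w$ with $|w|\le3m$. Then express $\xi$, the maps $M_a$ and the functional $\langle\xi,\cdot\rangle$ in that basis. ∎

**Proof of (b):** Anchors exist, so the words of length at most $2m$ that maximize the ratio in Lemma 3 are exactly their names. Two names $x,y$ refer to the same anchor if and only if $p(xy^R)>0$.

If $x$ names $u$ and $y$ names $v$, then the probability that a walk from $u$ reads $w$ and ends at $v$ is
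$$P_w(u,v)=\frac{p(xwy^R)\,p(y)}{p(x)\,p(yy^R)}.$$
Let $F_w(u,v)$ be the probability of doing so without visiting an anchor in between. Then
$$F_w=P_w-\sum_{w=w'w''}F_{w'}P_{w''},$$
where the matrices are indexed by $H$ and both $w'$ and $w''$ are nonempty. We thus know $F_w$ for $|w|\le2m+2$.

The matrices $F_a$ give the edges between anchors. The colors at the anchor named $x$ are those $a$ with $p(xa)>0$. So we also know the *ports*: the pairs $(u,a)$ whose edge leads from the anchor $u$ into an island. Two ports $(u,a)$ and $(v,b)$ lead into the same island exactly when $F_{ayb}(u,v)>0$ for some $|y|<m$.

For each island, enumerate the connected colored graphs on at most $m$ vertices, with all attachments of its ports that keep the graph simple and the degrees at most $k$. Choose a smallest candidate that gives the correct values $F_{ayb}(u,v)$ for all pairs of its ports and all $|y|\le2m$. The true island is such a candidate. The search takes time
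$$(mq)^{O(km)}=n^{O(1+\log\log n/\log q)}.$$

For a fixed pair of ports, the difference between the true and candidate values is a linear functional of a product of matrices, indexed by the letters of $y$, applied to a vector of dimension at most $2m$. The span of these products stops growing before length $2m$. The difference therefore vanishes for every $y$.

The assembled graph thus has the same $F_w$ as $G$ for every $w$. A walk from an anchor is a sequence of excursions governed by $F$, so its output has the same law in both graphs. By the ergodic theorem, the graphs are equivalent. ∎

## 5 Inference of Graphs of Large Degree

### 5.1 Inference in Polynomial Time

Let $\lambda\ge\ln n$, and put $\ell=\lceil\ln n/\ln\lambda\rceil$ and $\rho=\lambda^{1/(10\ell)}$.

**Theorem 2** *Let $G$ be any connected graph with all degrees in $[k/\rho,k]$, where $\lambda^{50}\le k\le n$. Color it randomly with $q\ge\sqrt k\,\lambda^{22}$ colors. Then, with high probability, the colored graph can be recovered up to isomorphism in polynomial time from a random walk of polynomial length. The polynomials do not depend on $k$, $q$ or $\lambda$.*

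For regular graphs take $\lambda=\ln n$. If $k\ge n^{\Omega(1)}$ and the ratio of maximum to minimum degree is $\rho_0=n^{o(1)}$, take $\lambda=\max\{\ln n,\exp(5\sqrt{\ln n\ln\rho_0})\}=n^{o(1)}$.

The hypotheses give
$$50\le\ell\le\lambda,\qquad n\le\lambda^\ell\le n^2,\qquad\rho\le\lambda^{1/500}.$$
Set $r=\lceil\sqrt k\lambda^{20}\rceil$ and $h=k/r\ge\lambda^5/2$.

Choose disjoint groups of $\lfloor q/(3\ell r)\rfloor$ colors, indexed by $(i,a,s)$ with $1\le i\le\ell$, $1\le a\le r$ and $s\in\{0,1,2\}$. An edge $e$ whose color is in group $(i,a,s)$ has *layer* $i$, *class* $(i,a)$ and *phase* $\sigma_e=\omega^s$, where $\omega$ is a primitive cube root of unity. An edge belongs to a given layer with a known probability $\theta\in[1/(2\ell),1/\ell]$. Define
$$B_{i,a}=k\sum_s\omega^s\sum_{b\in(i,a,s)}M_b,\qquad \mathcal L_i=\frac1{\theta k}\sum_aB_{i,a}^{\otimes3}.$$
On an edge $e=uv$ of its class, $B_{i,a}$ has the entry $\beta_e\sigma_e$, where $\beta_e=k/\sqrt{d_ud_v}\in[1,\rho]$. Next define
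$$T_0=(\sqrt n\,\xi)^{\otimes3},\qquad T_i=\mathcal L_iT_{i-1},$$
$$\Gamma_0=n\xi\xi^T,\qquad \Gamma_i=\frac1{\theta k}\sum_aB_{i,a}\Gamma_{i-1}B_{i,a}^*.$$
Put $\ell'=\lceil12\ln n/\ln k\rceil+1$, and note that $\ell'\le\ell$.

For a symmetric tensor $X$, let $X^\flat$ be its $n\times n^2$ flattening. We use three norms:
$$|X|_\infty=\max_{x,y,z}|X_{xyz}|,\qquad |X|_f=\max_{x,y}\|X(e_x,e_y,\cdot)\|,\qquad |X|_{op}=\|X^\flat\|.$$
The *diagonal* of $X$ consists of the entries $X_{vvv}$.

**Lemma 4** *With high probability, the following hold.*

*(i) $\operatorname{Re}T_\ell=\sum_vt_ve_v^{\otimes3}+Z$, where $2/\lambda\le t_v\le\lambda/2$, $|Z|_{op}\le\lambda^{-14}$ and $|Z|_f\le\lambda^{-14}/\sqrt h$.*

*(ii) $\Gamma_{\ell'}\succeq\lambda^{-1}I$.*

*(iii) $\|\mathcal L_i\|\le\lambda$ for all $i$, and $\|k(M_b-M_{b+1})\|\le\lambda\sqrt h$ for all colors $b$, numbered modulo $q$.*

The proof is in Section 6.2. Assume these properties for the rest of this subsection. Our first step is a symmetric version of spectral learning [9].

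**Claim 1** *For any constant $c$, we can compute in polynomial time, with high probability, approximations within $n^{-c}$ of $O^T\xi$ and of all the $O^TM_bO$, for one unknown real orthogonal matrix $O$.*

**Proof:** Let the columns of $\Phi$ be the real and imaginary parts of all the vectors $\sqrt nB_{\ell',a_{\ell'}}\cdots B_{1,a_1}\xi$. By (ii),
$$\Phi\Phi^T=(\theta k)^{\ell'}\operatorname{Re}\Gamma_{\ell'}\succeq I.$$
Since $k^{\ell'}\le n^{14}$, there are polynomially many columns. Each is a known combination of the $\xi_w$ with $|w|=\ell'$, with polynomially bounded coefficients. By (1) and Lemma 1, we can estimate $\Phi^T\Phi$, $\Phi^TM_b\Phi$ and $\Phi^T\xi$ to any inverse polynomial accuracy $\gamma$ in norm.

Let $K$ be the symmetrized estimate of $\Phi^T\Phi$. Its top $n$ eigenvalues are at least $1/2$. Scale the corresponding eigenvectors to obtain a matrix $Q$ with $Q^TKQ=I$ and $\|Q\|^2\le2$. Then $\|(\Phi Q)^T\Phi Q-I\|\le2\gamma$, so $\Phi Q$ is within $2\gamma$ of an orthogonal matrix $O$. Our estimates of $Q^T\Phi^TM_b\Phi Q$ and $Q^T\Phi^T\xi$ are within $O(\gamma)$ of the required values. ∎

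```
Input:
  the output of a random walk, and n, k, q, λ
Output:
  a colored graph with vertex set S
Procedure:
  obtain rotated copies of ξ and the M_b (Claim 1);
  compute T = Re T_ℓ from these copies;
  N = (T♭ T♭ᵀ)^(-1/2);  S = ∅;
  repeat n^4 times
    draw a standard Gaussian vector g;
    if the top two eigenvalues of T(Ng,·,·) differ by ≥ 1/2 then
      x = a unit top eigenvector;
      repeat ⌈log₂ n⌉ times:  x = T(x,x,·)/‖T(x,x,·)‖;
      if <x,x'> < 1/2 for all x' in S then add x to S;
    endif
  end
  join x, x' in S by color b whenever k xᵀ(M_b − M_(b+1))x' > 1/2;
```

Figure 1: Algorithm for inferring a graph of large degree.

The loop in Figure 1 combines random contraction [11] with the tensor power method [2].

**Claim 2** *With high probability, $S$ consists of exactly one unit vector within $5\lambda^{-12}/\sqrt h$ of each $O^Te_v$.*

**Proof:** All the operations commute with real rotations, so we may take $O=I$. By (iii) and $\lambda^\ell\le n^2$, the recursion amplifies the errors of Claim 1 by only a polynomial factor. Taking $c$ large, the computed tensor has the form $T=\sum t_ve_v^{\otimes3}+Z$ with
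$$1/\lambda\le t_v\le\lambda,\qquad |Z|_{op}\le\psi:=\lambda^{-13},\qquad |Z|_f\le\phi:=\psi/\sqrt h .$$

Let $\Delta=\operatorname{diag}(t_v)$. Then $\|T^\flat T^{\flat T}-\Delta^2\|\le3\lambda\psi$. On matrices $\succeq\mu I$, the inverse square root has Lipschitz constant $\mu^{-3/2}/2$. Taking $\mu=\lambda^{-2}/2$ gives $\|\Delta N-I\|\le6\lambda^{-8}$ and $\|N\|\le2\lambda$. Now
$$T(Ng,\cdot,\cdot)=\operatorname{diag}(\Delta Ng)+\sum_jg_jZ(Ne_j,\cdot,\cdot),$$
and $\|\sum_jZ(Ne_j,\cdot,\cdot)^2\|\le\|N\|^2\psi^2$. By Fact 1 and Gaussian tail bounds, this matrix is within $\lambda^{-7}$ of $\operatorname{diag}(g)$ in every trial, with high probability.

In a trial that passes the gap test, the largest coordinate $g_v$ therefore exceeds the others by at least $1/3$, and $x$ starts within $O(\lambda^{-7})$ of $\pm e_v$. Conversely, each given coordinate exceeds all the others by 1 with probability at least $n^{-3}$. So with high probability every vertex occurs in a passing trial.

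Write $x$ as a multiple of $e_v+y$, where $y\perp e_v$ and $s=\|y\|\le\lambda^{-6}$. Then $T(x,x,\cdot)$ is a positive multiple of $t_ve_v+\zeta$, where
$$\|\zeta\|\le\lambda s^2+3\psi s+\phi .$$
The next value of $s$ is at most $2\lambda\|\zeta\|\le s/2+2\lambda\phi$. After the iterations, $x$ has positive $v$-coordinate and $\|x-e_v\|\le s\le5\lambda\phi$. The final test removes duplicates. ∎

**Proof of Theorem 2:** The $(u,v)$ entry of $k(M_b-M_{b+1})$ is at least 1 if $uv$ is an edge of color $b$, and at most 0 otherwise. By (iii) and the two claims, the last line of Figure 1 estimates this entry within $10\lambda^{-11}+o(1)$. Thus every edge and color is correct. All objects have polynomial size. All estimates have inverse polynomial slack, so the numerical steps need only inverse polynomial precision. ∎

### 5.2 Inference with Fewer Colors

With unrestricted computation, integrality can take the place of the tensor. The same principle underlies results on graphs determined by their generalized spectra [20]. Write $A_w$ for the product of adjacency matrices along $w$.

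**Lemma 5** *Let $G$ be $k$-regular, with $k\ge(\ln n)^{30}$ and $q\ge(\ln n)^{15}$. With high probability, the vectors $A_w\mathbf1$ with $|w|\le L$ generate the group $\mathbb Z^V$, where $L=O(\log n/\log\min\{q,k\})$.*

The proof is in Section 6.3.

**Theorem 3** *Let $G$ be any connected $k$-regular graph, randomly colored, with $k\ge(\ln n)^{30}$ and $q\ge(\ln n)^{15}$. With unrestricted computation, a random walk of length $n^{O(1+\log k/\log q)}$ suffices to recover the colored graph up to isomorphism, with high probability.*

**Proof:** By Lemma 1, such a walk gives the integers $\mathbf1^TA_w\mathbf1=nk^{|w|}p(w)$ for all $|w|\le2L+1$. Search for any colored graph on $n$ vertices with the same counts, and let $A'_a$ be its matrices.

For $|w|\le L$, the families $A_w\mathbf1$ and $A'_w\mathbf1$ have the same Gram matrix. An orthogonal matrix $U$ therefore carries the first to the second. By Lemma 5, $U$ is integral, and so is a signed permutation. Since $U\mathbf1=\mathbf1$, it is a permutation. Finally, the counts show that $A_a$ and $U^TA'_aU$ define the same bilinear form on a spanning set. ∎

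Sharan et al. [18] proved that dense hidden walks can require superpolynomially many samples. The following version matches Theorem 3.

**Theorem 4** *Let $G$ be $k$-regular with $k\ge(\ln n)^{30}$, and suppose all but one of its adjacency eigenvalues have absolute value at most $k^{2/3}$. Start the walk uniformly. Recovering the randomly colored graph up to isomorphism with probability $1/2$ requires $n^{\Omega(1+\log k/\log q)}$ steps, even if the uncolored graph is known.*

**Proof:** A colored graph is isomorphic to at most $n!$ colorings of $G$. So if the law of an observation depends on the coloring only through a statistic with $J$ values, recovery succeeds with probability at most
$$J\,n!\,q^{-|E|}.\tag{2}$$
Fixing the path of the walk and taking $J=q^n$ shows that $n$ steps never suffice. We may therefore assume $q\le k^{1/10}$.

By Fact 1, with high probability $qM_a=\xi\xi^T+R_a$ for all $a$, with $\|R_a\|\le\gamma:=2k^{-1/3}$. After the word $w$, put $x=\xi_w/p(w)$. The next color is $a$ with probability $(1+\langle\xi,R_ax\rangle)/q$, and then $x$ is replaced by
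$$\frac{\xi+R_ax}{1+\langle\xi,R_ax\rangle}.$$
These maps preserve the set $\{\xi+y:y\perp\xi,\ \|y\|\le1\}$ and have Lipschitz constant at most $2\gamma$ on it.

Let $s=\lfloor\ln n/\ln q\rfloor$. Conditioning on only the last $s-1$ colors changes the law of the next color by at most $(2\gamma)^s\le k^{-s/4}$ in total variation. So $t$ steps of output are within $tk^{-s/4}$ of a process determined by the counts $\mathbf1^TA_w\mathbf1$ with $|w|=s$.

These counts take at most $(nk^s+1)^{q^s}=\exp(O(n\ln^2n))$ joint values. By (2), the success probability is at most $tk^{-s/4}+o(1)$. Finally, $k^{s/4}\ge n^{\log k/(8\log q)}$. ∎

Theorem 3 fails for irregular graphs, where nearly $\sqrt k$ colors can be necessary.

**Claim 3** *Let $G=K_{d,k}$ with $d=\lceil\ln^2k\rceil$, and let $q\le\sqrt k/\ln^2k$. From an infinite walk started on the small side, the colored graph can be recovered only with probability $o(1)$.*

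**Proof:** For vertices $u,u'$ on the small side and colors $a,b$, count the vertices $x$ with $c(ux)=a$ and $c(xu')=b$. These counts determine the law of the output. They take at most $(k+1)^{d^2q^2}=\exp(O(k\ln k))$ joint values, while $|E|\ge k\ln^2k$. Apply (2). ∎

## 6 Random Coloring Results

### 6.1 Islands Are Small

We prove Lemma 2. Observe first that if each of $s$ edges is required to have the same color as some specified other edge, the requirements hold with probability at most $q^{-s/2}$.

A connected set of $m+1$ vertices has a tour $v_0,\ldots,v_{2m}=v_0$ that crosses each edge of a spanning tree twice. There are at most $nk^{2m}$ such tours in $G$. Fix one, and suppose it visits at least $\alpha m$ non-anchors.

*Case 1: at least $\alpha m/2$ of them are improper.* Choose two equally colored edges at each improper vertex. There are at most $k^{2(m+1)}\le k^{4m}$ possible choices, and each involves at least $\alpha m/2$ distinct edges. This case has probability at most $k^{4m}q^{-\alpha m/4}$.

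*Case 2: at least $\alpha m/2$ of them are proper.* Then for at least $\alpha m/2$ times $t\ge1$, the first $t$ colors of the tour do not name $v_t$. For each such $t$, some walk $u_0,\ldots,u_t$ reads these colors and has $u_t\ne v_t$. Let $s$ be the last time at which $u_s=v_s$, or 0 if there is none. Call $u_s,\ldots,u_t$ the *shadow* on the interval $(s,t]$.

Take a minimal subfamily of these intervals with the same union. Its alternate members are disjoint, so we can select disjoint intervals of total length at least $\alpha m/4$. At most one of them has $s=0$, and every other shadow starts on the tour. There are thus at most $3^{2m}\cdot nk^{2m}$ choices of intervals and shadows.

At a step $j\in(s,t]$ we have $u_j\ne v_j$. The shadow and the tour can therefore use the same edge only by exchanging places; call this a *swap*. A shadow that starts on the tour does not start with a swap. Swaps at both $j$ and $j+1$ force $v_{j-1}=v_{j+1}$, so three consecutive swaps would make the tour cross an edge three times.

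Hence at least $\alpha m/12-1$ of the selected steps are not swaps. Each requires a tree edge to share its color with a different edge, and a tree edge accounts for at most two steps. This case has probability at most $n(9k^2)^mq^{1/4-\alpha m/48}$.

Summing over tours, and using $q_0\le q\le n$, the probability of failure is at most
$$2n^3(9k^6)^mq^{-\alpha m/48}\le2n^3q^{-\alpha m/96}\le2/n.\qquad∎$$

### 6.2 The Tensor Is Nearly Diagonal

We prove Lemma 4. The matrix $k(M_b-M_{b+1})$ is a sum of independent mean-zero edge matrices, with $R\le\rho$ and $\sigma^2\le2\rho^2k/q\le\rho^2h$. Fact 1 gives its bound in (iii).

Now expose the class of each edge. By Chernoff bounds, with high probability every vertex $v$ has $(1\pm1/\ell)\theta d_v$ edges in each layer and at most $h$ edges in each class. Fix such an outcome. The phases remain independent and uniform. Put $\eta=\lambda^{-16}$, and note that
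$$\frac{\sqrt{rh^3}}{\theta k}=\frac{\sqrt k}{\theta r}\le2\lambda^{-19}.\tag{3}$$

Fix a layer $i$ and condition on the earlier layers. Write $X=T_{i-1}$ and $Y=T_i$, and let $Z$ be the off-diagonal part of $X$. Let $N_a(x)$ be the set of neighbors of $x$ in class $(i,a)$. Then
$$Y_{xyz}=\frac1{\theta k}\sum_a\ \sum_{x',y',z'}(\beta\sigma)_{xx'}(\beta\sigma)_{yy'}(\beta\sigma)_{zz'}X_{x'y'z'},\tag{4}$$
where $(x',y',z')$ ranges over $N_a(x)\times N_a(y)\times N_a(z)$.

**The mean.** Since $\mathbb E\sigma=\mathbb E\sigma^2=0$, a term has nonzero mean only if its three edges coincide. The diagonal of $\mathbb EY$ is thus obtained by applying to the diagonal of $X$ the matrix $W_i$ with entries $\beta_e^3/(\theta k)$ on the edges of the layer. The row sums of $W_i$ lie between $(1-1/\ell)/\rho$ and $(1+1/\ell)\rho^3$.

Let $R$ be the off-diagonal part of $\mathbb EY$. Its nonzero entries are $R_{xxy}=\beta_{xy}^3Z_{yyx}/(\theta k)$ and their permutations, for edges $xy$ of the layer. The matrix $R^\flat$ has at most $6\theta k$ nonzero entries in a row and $2\theta k$ in a column. Hence
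$$|R|_\infty\le|R|_f\le\eta|Z|_\infty,\qquad |R|_{op}\le4\rho^3|Z|_\infty.\tag{5}$$

**Fluctuations of entries.** The nonconstant monomials in (4) are characters of a power of $\mathbb Z_3$, so distinct ones are orthonormal. Each arises from at most six terms. By Fact 2, with high probability, for all $x,y,z$,
$$|Y_{xyz}-\mathbb EY_{xyz}|^2\le\frac{\lambda^4}{(\theta k)^2}\sum_a\sum_{x',y',z'}|X_{x'y'z'}|^2 .$$
The double sum has at most $rh^3$ terms. If we also sum over $z$, each $z'$ is counted at most $h$ times for each $a$, and the total is at most $rh(h^2|Z|_f^2+h|X|_\infty^2)$. By (3),
$$|Y-\mathbb EY|_\infty\le\eta|X|_\infty,\qquad |Y-\mathbb EY|_f\le\eta\big(|Z|_f+|X|_\infty/\sqrt h\big).\tag{6}$$

**Fluctuations in operator norm.** By Fact 1, $\|B_{i,a}\|\le\nu:=C\rho\sqrt{h\ln n}$ except with probability $n^{-20}$. Replace $B_{i,a}$ by zero when this bound fails. Since always $\|B_{i,a}\|\le n$, this changes $\mathbb EY$ by at most $n^{-15}|X|_{op}$.

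The $r$ flattened tensors $B_{i,a}^{\otimes3}X$ are now independent and have norm at most $\nu^3|X|_{op}$. By (3), $C\nu^3\sqrt{r\ln n}/(\theta k)\le\eta/2$. Fact 1 gives, with high probability,
$$|Y-\mathbb EY|_{op}\le\eta|X|_{op}.\tag{7}$$
The same argument applied to the matrices $B_{i,a}^{\otimes3}$ gives $\|\mathcal L_i-\mathbb E\mathcal L_i\|\le\eta$. The mean $\mathbb E\mathcal L_i$ is symmetric and nonnegative, with row sums at most $2\rho^3$. This completes (iii).

**Iteration.** By a union bound, (6) and (7) hold for every layer. Let $\tau_0$ be the diagonal of $T_0$, and let $\tau_i=W_i\tau_{i-1}$. The entries of $\tau_0$ lie in $[\rho^{-3/2},\rho^{3/2}]$, and $\rho^\ell=\lambda^{1/10}$. So all entries of all the $\tau_i$ lie in $[\lambda^{-1/2},\lambda^{1/2}]$.

Let $\delta_i$ be the largest deviation of the diagonal of $T_i$ from $\tau_i$, and let $Z_i$ be the off-diagonal part of $T_i$. As long as $|T_{i-1}|_\infty\le\lambda$, (5) and (6) give
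$$\delta_i\le(1+1/\ell)\rho^3\delta_{i-1}+\eta\lambda,\qquad |Z_i|_\infty\le2\eta\lambda .$$
By induction, $\delta_i\le\eta\lambda^3$ and $|T_i|_\infty\le\lambda$ for all $i\le\ell$. Now (5)–(7) give
$$|Z_i|_f\le2\eta|Z_{i-1}|_f+\eta\lambda/\sqrt h\qquad(i\ge1),$$
$$|Z_i|_{op}\le\eta|Z_{i-1}|_{op}+10\rho^3\eta\lambda\qquad(i\ge2).$$
The initial values $|Z_0|_f$ and $|Z_1|_{op}$ are at most $n^2$, while $(2\eta)^{\ell-1}\le n^{-14}$. Hence $|Z_\ell|_f\le3\eta\lambda/\sqrt h$ and $|Z_\ell|_{op}\le\eta\lambda^2$. Taking real parts proves (i).

**The matrices $\Gamma_i$.** We repeat the argument with two indices. The monomials are now $\sigma_e\bar\sigma_f$, which are constant for $e=f$ and distinct nonconstant characters otherwise. The mean acts on the diagonal as $W_i$ does, with $\beta^2$ in place of $\beta^3$. Its off-diagonal entries are $\beta_{xy}^2Z_{yx}/(\theta k)$ on edges of the layer, so the entry and operator bounds in (5) still hold.

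The quantity (3) is replaced by $\sqrt{rh^2}/(\theta k)\le2\lambda^{-9}k^{-1/4}$. So the entry bound in (6) and the bound (7) hold with $\eta'=\lambda^{-6}k^{-1/4}\le\eta$. The diagonal of $\Gamma_{\ell'}$ is therefore at least $\lambda^{-1/2}-\eta\lambda^3$. Its off-diagonal part has norm at most
$$(\eta')^{\ell'-1}n^2+\eta\lambda^2\le1/n+\eta\lambda^2 .$$
This proves (ii). ∎

### 6.3 Walk Counts Generate the Lattice

We prove Lemma 5. Put
$$\kappa=\lfloor\min\{q,\sqrt k\}^{1/3}\rfloor\ge(\ln n)^5/2,\qquad L=\lceil\ln n/\ln\kappa\rceil+1.$$
Form $L$ layers of $\kappa^2$ classes. Each class now consists of two groups of $\lfloor q/(2L\kappa^2)\rfloor$ colors. The expected degree $h$ in a class is at least $\sqrt k$, so with high probability all class degrees lie in $[h/2,2h]$. Condition on the classes. Each edge in a class retains an independent bit that selects its group.

Let $A_{i,a}$ be the adjacency matrix of the first group of class $(i,a)$. Put $Y_0=\{\mathbf1\}$, and let $Y_i$ consist of all $A_{i,a}y$ with $y\in Y_{i-1}$. These vectors are sums of vectors $A_w\mathbf1$, so it suffices to show that $Y_L$ generates $\mathbb Z^V$.

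Let $J=\lceil\log_2n\rceil+1$ and $\mathbb T=(\mathbb R/\mathbb Z)^J$. For an element of $\mathbb T$, let $|\cdot|$ be the largest distance of a component from zero. Call $x\in\mathbb T^V$ *solid* if $x\ne0$ and every nonzero coordinate has $|x_v|\ge1/5$. For an integer vector $y$, write $\langle x,y\rangle=\sum y_vx_v$. Put $s_0=1$, $s_i=2\kappa^{i-1}$ for $i\ge1$, and $\delta_i=4^{-i}/5$. We show by induction that, with high probability:

$(*_i)$ *Every solid $x$ with support of size at most $s_i$ has $|\langle x,y\rangle|\ge\delta_i$ for some $y\in Y_i$.*

Statement $(*_0)$ is immediate. Assume $(*_{i-1})$, and fix a solid $x$ with support of size $t\le s_i$. In each class of layer $i$ we choose a matching.

* If $i=1$, take one edge with exactly one end in the support.
* If $i\ge2$, take $\lceil t/(16\kappa)\rceil\le s_{i-1}/2$ disjoint edges that touch the support. A greedy choice succeeds, since at least $th/4$ edges touch the support and the degrees are at most $2h$.

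Fix all bits outside these matchings. Two settings of the bits on one matching give values of $A_{i,a}x$ whose difference is solid, with support of size at most $s_{i-1}$. By $(*_{i-1})$, at most one setting has $|\langle A_{i,a}x,y\rangle|<\delta_{i-1}/2$ for all $y\in Y_{i-1}$. The matrices are symmetric and the classes are independent, so
$$\Pr\big[\,|\langle x,y\rangle|<2\delta_i\text{ for all }y\in Y_i\,\big]\le2^{-\kappa t/16}.$$

Let $K=5\cdot4^ink^i$. At most $(nK^J)^t=\exp(O(t\ln^3n))$ solid vectors of support size $t$ have all their components in $K^{-1}\mathbb Z$. A union bound handles these vectors for every $t$, with failure probability below $1/n$. Rounding any solid vector to this grid keeps it solid with the same support. It changes $\langle x,y\rangle$ by at most $nk^i/K=\delta_i$. This proves $(*_i)$.

Suppose now that $Y_L$ generates a proper subgroup of $\mathbb Z^V$. Then for some prime $P$, a nonzero $\chi\in(P^{-1}\mathbb Z/\mathbb Z)^V$ annihilates $Y_L$. At least half of the residues $j/P$ lie in $[1/5,4/5]$. For random residues $j_1,\ldots,j_J$, the vector $(j_1\chi,\ldots,j_J\chi)$ is therefore solid with probability at least $1-n2^{-J}>0$. It also annihilates $Y_L$. Since $s_L\ge n$, this contradicts $(*_L)$. ∎

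## 7 Conclusion

Minimum consistent inference is NP-complete beyond degree 2, but inference from random walks on randomly colored graphs remains tractable in two broad settings. At bounded degree, a constant number of colors suffices to identify the output law of any connected graph in polynomial time. For regular graphs of at least polylogarithmic degree, about $\sqrt k$ colors suffice to recover the graph itself in polynomial time.

Three questions remain open. Do $k+1$ colors suffice in Theorem 1? Does Theorem 2 extend to all graphs of polylogarithmic minimum degree, where Claim 3 would make it optimal up to logarithmic factors? Finally, can regular graphs be inferred in polynomial time with $k^c$ colors for some $c<1/2$? By Theorem 3, any obstacle to the last question is computational.
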